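\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ah}{\widehat{\alpha}}
\newcommand{\as}{\alpha^*}
\newcommand{\mh}{\widehat{\mu}}
\newcommand{\dl}{\widehat{\delta}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}[1]{1(#1)}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}

\title{Monotone Single-Index Models: From Linear Orderings\\
to the Sample Complexity of Least Squares in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way of fitting a monotone single-index model is to minimize the squared loss jointly over a direction and a nondecreasing link.
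The best known error bound for this estimator is of order $n^{-1/3}$, with a constant that grows at least linearly with the dimension \cite{BDJ19}.
It has been open whether, and in which dimensions, the estimated direction is statistically optimal.
We determine its error for every dimension $d$ and sparsity $s$, up to factors polylogarithmic in $n$.
For Gaussian covariates and noise, and under mild conditions on the link, the error is $D^{1/3}n^{-4/9}+\sqrt{D/n}$, where $D=s\log(ed/s)$.
Thus, least squares has a threshold at $D=n^{1/3}$.
It attains the minimax rate above the threshold, and loses a factor $(n^{1/3}/D)^{1/6}$ below it.
Equivalently, its sample complexity for accuracy $\epsilon$ is $\widetilde\Theta(D/\epsilon^2+D^{3/4}/\epsilon^{9/4})$.
\end{abstract}

\section{Introduction}

Single-index models are used wherever a response is driven by one linear score.
Examples come from machine learning (e.g., a neuron with an unknown activation), econometrics (e.g., discrete choice) and signal processing (e.g., sparse recovery from distorted measurements).

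In sparse recovery, for instance, a sensor may saturate in an unknown way.
One then knows only that a larger input gives a larger expected reading.

In general, such a model has two parts: a \emph{direction}, which defines the score, and a nondecreasing \emph{link}, which maps the score to the mean response.
This paper is about how well empirical risk minimization learns the direction.
We first describe the problem and then our contributions.

We observe $n$ independent samples
\begin{align*}
Y_i=\psi(\as\cdot X_i)+\eps_i,\qquad X_i\sim N(0,I_d),\qquad \eps_i\sim N(0,\sigma^2),
\end{align*}
where $\eps_i$ is independent of $X_i$, $\sigma>0$, and $\psi$ is an unknown nondecreasing function.
The direction $\as$ belongs to
\begin{align*}
\mathcal{S}\equiv\{\alpha\in\R^d \mid \norm{\alpha}=1,\ \norm{\alpha}_0\le s\},\qquad 2\le s\le d .
\end{align*}
The case $s=d$ is the usual dense model.
We call $D\equiv s\log(ed/s)$ the \emph{effective dimension}, and we write $X$ for the matrix with rows $X_i$.

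For a vector of scores $T\in\R^n$, the loss of the best monotone fit is
\begin{align*}
Q(T)\equiv\min_{f\text{ nondecreasing}}\ \sum_{i=1}^n (Y_i-f(T_i))^2 .
\end{align*}
A \emph{least squares estimator} is any solution $\ah$ of
\begin{align}\label{eq:lse}
\min_{\alpha\in\mathcal{S}} Q(X\alpha).
\end{align}
Solutions exist because $Q$ takes finitely many values.
They need not be unique, and our results hold for all of them simultaneously.

The estimator needs no bandwidth and no Lipschitz constant.
On the other hand, its objective depends on $\alpha$ only through the ordering of the scores, so it is piecewise constant and admits no Taylor expansion.
The minimax error for the direction is $\sqrt{D/n}$.
For eq.\eqref{eq:lse}, the known bound is $n^{-1/3}$ in fixed dimension, and it is derived from a prediction bound whose constant is at least linear in $d$ \cite{BDJ19}.
The true rate is posed as an open problem in \cite{BDJ19,BG20}, even for fixed $d$.

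Sections \ref{sec:above} and \ref{sec:below} contain our contributions.
We prove matching upper and lower bounds which give, for $D\le n$,
\begin{align}\label{eq:main}
\sup_{\as\in\mathcal{S}}\E\norm{\ah-\as}
=\widetilde\Theta\left(\frac{D^{1/3}}{n^{4/9}}+\sqrt{\frac Dn}\right).
\end{align}
The first term dominates exactly when $D<n^{1/3}$.
Least squares is therefore suboptimal in low and moderate dimensions, and becomes optimal in high dimensions.

Throughout, $c$ and $C$ are positive constants that depend only on $\psi$ and $\sigma$.
We write $a\lesssim b$ for $a\le Cb\log^C n$, and $\widetilde\Theta$ for the two-sided relation.
An event has \emph{overwhelming probability} if, for every fixed $p$, it has probability at least $1-n^{-p}$ for all large $n$.
All statements are uniform in $d$, $s$ and $\as$.
In particular, no factor $\log d$ is hidden.

\section{From Linear Orderings to the Error Above the Threshold}\label{sec:above}

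In this section, we bound the error of the direction through the error of the fitted values.
We need two assumptions on the true link.
Neither is imposed on the fitted link in eq.\eqref{eq:lse}.

\begin{assumption}[Lipschitz link]\label{asm:lip}
There is a value $\lambda$ such that $0\le\psi(u')-\psi(u)\le\lambda(u'-u)$ for all $u\le u'$.
\end{assumption}

A constant link carries no information about $\as$.
The second assumption rules this out, while allowing the link to be flat elsewhere.

\begin{assumption}[Region of increase]\label{asm:slope}
There are a bounded interval $I$ of positive length and a value $\lambda'>0$ such that $\psi(u')-\psi(u)\ge\lambda'(u'-u)$ for all $u\le u'$ in $I$.
\end{assumption}

Section \ref{sec:examples} gives examples.
Let $\mu_i\equiv\psi(\as\cdot X_i)$, and let $\mh\in\R^n$ be the vector of fitted values at $\ah$.

\begin{theorem}\label{thm:coarse}
Under Assumptions \ref{asm:lip} and \ref{asm:slope}, with overwhelming probability, every least squares estimator satisfies
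\begin{align*}
\norm{\mh-\mu}^2\lesssim n^{1/3}+D,\qquad \norm{\ah-\as}\lesssim n^{-1/3}+\sqrt{D/n}.
\end{align*}
\end{theorem}
(All proofs are in Appendix \ref{sec:proofs}.)

The proof counts the orderings that a sparse direction can induce \cite{Cover67,HJ16}, and discretizes the link separately for each ordering.
As a result, the costs of the direction and of the link add.

Theorem \ref{thm:coarse} gives the minimax rate when $D\ge n^{1/3}$.
For smaller $D$, the cost of learning the link hides the error of the direction.
The next section removes this cost.

\section{From Gaussian Perturbations to the Error Below the Threshold}\label{sec:below}

In this section, we compare two monotone fits directly.
Let $U\equiv X\as$, and define the \emph{gain} of a vector of scores as
\begin{align*}
G(T)\equiv Q(U)-Q(T).
\end{align*}
Least squares maximizes $G(X\alpha)$.
If we tilt $\as$ by $\delta$ toward a fixed orthogonal unit vector, the scores become $U+\delta Z$, where $Z$ is a standard Gaussian vector independent of $(U,Y)$.

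The following heuristic explains eq.\eqref{eq:main}.
The fitted link has about $n^{1/3}$ jumps of height $n^{-1/3}$.
A tilt moves about $n\delta$ samples across each jump, so the gain fluctuates by about $\sqrt{n^{2/3}\delta}$.
Choosing the best tilt multiplies this by $\sqrt D$, while every tilt costs $n\delta^2$ on average.
The two effects balance at
\begin{align*}
\rho\equiv D^{1/3}n^{-4/9}.
\end{align*}
We first state the upper bound.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{asm:lip} and \ref{asm:slope}, with overwhelming probability, every least squares estimator satisfies
\begin{align*}
\norm{\ah-\as}\lesssim \rho+\sqrt{D/n}.
\end{align*}
\end{theorem}

For one fixed tilt, the gain is a sum of local terms and it concentrates.
The difficulty is that locality fails with a probability that can be far larger than $e^{-D}$, so a union bound over tilts is not available.
We use locality only to bound the median of the gain given $(U,Y)$, which is the same for all tilts of a given size.
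The dependence on the tilt is then handled by Talagrand's inequality, over a class of links with small increments.
Theorem \ref{thm:coarse} places the fitted link in this class.

Next, we state the matching lower bound.
It holds for each link, and for each direction that leaves some of the sparsity budget unused.

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{asm:lip} and \ref{asm:slope}, there is a constant $C$ with the following property.
Let $D\le n^{1/3}/\log^C n$, and let either $s=d$ or $\norm{\as}_0\le s/2$.
With probability $1-o(1)$, every least squares estimator satisfies
\begin{align*}
\norm{\ah-\as}\ge\rho/\log^C n,\qquad Q(X\as)-Q(X\ah)=\widetilde\Theta(D^{2/3}n^{1/9}).
\end{align*}
\end{theorem}

The proof constructs a direction that overfits.
We identify a small set of samples near which the central jumps of the perturbed fit must lie.
We then spend all $D$ degrees of freedom on moving these samples according to the sign of their noise.
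When $D$ is only polylogarithmic, we combine this construction with a symmetry argument.

\paragraph{Overfitting of the Training Loss.}

In a regular parametric model, fitting $D$ parameters lowers the training loss by about $\sigma^2D$.
Theorem \ref{thm:lower} shows that the decrease here is larger by a factor $(n^{1/3}/D)^{1/3}$, up to logarithms.
Thus, well below the threshold, the profile likelihood ratio cannot be calibrated by a chi-squared law with $D$ degrees of freedom.

\section{Examples}\label{sec:examples}

In this section, we give links that fulfill our assumptions, and spell out the rate in several regimes.

\subsection{Examples for the Assumptions on the Link}

\begin{claim}[Common links]\label{clm:links}
A nondecreasing Lipschitz link fulfills both assumptions if it is continuously differentiable near some point where its derivative is positive.
This includes the identity, ReLU, softplus, logistic, probit and clipped linear links.
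\end{claim}

\subsection{Examples for the Rate}

The next claim compares least squares with the best possible estimator.

\begin{claim}[Worst-case risk]\label{clm:risk}
Let Assumptions \ref{asm:lip} and \ref{asm:slope} hold, and let $D\le n$.
Then eq.\eqref{eq:main} holds for every measurable choice of $\ah$.
The infimum of $\sup_{\as\in\mathcal S}\E\norm{\widetilde\alpha-\as}$ over all estimators $\widetilde\alpha$ is of order $\sqrt{D/n}$.
\end{claim}

Solving eq.\eqref{eq:main} for $n$ gives the sample complexity $\widetilde\Theta(D/\epsilon^2+D^{3/4}/\epsilon^{9/4})$.
Up to logarithms, least squares is sample-optimal exactly for accuracies $\epsilon\ge1/D$.

For a dense model with $d=n^\beta$, the error is $\widetilde\Theta(n^{(3\beta-4)/9})$ if $\beta\le1/3$, and $\widetilde\Theta(n^{(\beta-1)/2})$ if $1/3\le\beta\le1$.
For a sparse model with fixed $s$, the error below the threshold grows as $(\log d)^{1/3}$ rather than $(\log d)^{1/2}$.
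At the endpoint of fixed $d$, the error is $\widetilde\Theta(n^{-4/9})$ with probability tending to one, so the estimator is not $\sqrt n$-consistent.

\section{Discussion}\label{sec:discussion}

In this section, we state the limits of our results, review earlier work and mention some extensions.

\paragraph{Scope of the Results.}

Our bounds match up to powers of $\log n$, which we have not optimized.
They assume Gaussian covariates and additive Gaussian noise.
In the dense model, any nonsingular covariance reduces to the identity, with the error measured after whitening.
The theorems concern exact solutions of eq.\eqref{eq:lse}, and say nothing about the cost of computing them.

\paragraph{Previous Work.}

Joint estimation of a direction and a monotone link goes back to \cite{Cosslett83}, which proved consistency of maximum likelihood for binary choice.
A cube-root bound for current status regression appears in \cite{MVW99}.
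The closest work to ours is \cite{BDJ19}, which proves the $n^{-1/3}$ bound for least squares under more general designs and links.
The open problem is discussed in \cite{BG20}, which also reports the exponent $9/20$ conjectured from simulations in \cite{Tanaka08}.

Other estimators are better understood.
Score-based estimators are $\sqrt n$-consistent in fixed dimension \cite{GH18,BGH19,BG20}.
For Gaussian covariates, linear estimators attain $\sqrt{D/n}$ \cite{Brillinger83,PVY17}.
Iterative methods built on isotonic regression are analyzed in \cite{KS09,KKKS11}, and in \cite{DSBR22} for sparse directions.
These results do not concern the solutions of eq.\eqref{eq:lse}.

Several of our tools are known.
The count of linearly inducible orderings is due to \cite{Cover67}, and was combined with sparsity for uniform convergence in \cite{HJ16}.
The description of isotonic regression through its level sets is classical \cite{BBBB72}, as is the localization of these sets (see \cite{DL18}).
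The balance between a square-root fluctuation and a quadratic drift is the mechanism of cube-root asymptotics \cite{KP90}.

\paragraph{Concluding Remarks.}

We showed that the optimality of least squares is decided by the ratio $D/n^{1/3}$.
It would be interesting to remove the logarithmic factors, and to treat non-Gaussian designs, binary responses and discontinuous links.
Another question is whether models with several indices have a similar threshold.

\appendix

\section{Detailed Proofs}\label{sec:proofs}

We rescale $Y$ and $\psi$ so that $\sigma=1$, and we take $n$ large.
The letter $L$ denotes a factor $C\log^Cn$ that may change from line to line.
Numbered factors $L_0,L_1,\dots$ are also polylogarithmic, and stay fixed once chosen.
The standard Gaussian density and distribution function are $\varphi$ and $\Phi$.
Let
\begin{align*}
B\equiv\log n,\qquad H\equiv|\psi(0)|+(\lambda+1)B .
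\end{align*}
With overwhelming probability $|U_i|,|\eps_i|\le B$ for all $i$.
In that case $|\mu_i|$, $|Y_i|$ and all fitted values are at most $H$ in absolute value.
If $D\le n$, the usual bound on the norm of a Gaussian matrix and a union bound over supports give, with overwhelming probability,
\begin{align}\label{eq:op}
\norm{Xw}\le C\sqrt n\,\norm{w}\quad\text{whenever }\norm{w}_0\le2s .
\end{align}

\subsection{Proof of Theorem \ref{thm:coarse}}

\begin{proof}
We bound the fitted values first, and then the direction.

\paragraph{Bounding the Fitted Values.}
Condition on $X$.
On a fixed support of size $s$, the hyperplanes $\alpha\cdot(X_i-X_j)=0$ form at most $n^{2s}$ cells \cite{Cover67}.
Thus $\mathcal S$ induces at most $\binom ds n^{2s}\le e^{LD}$ strict orderings of the samples.
Ties can be broken by a small change of $\alpha$ within its support.
Hence $\mh$ is nondecreasing along one of these orderings.

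Let $\Lambda\equiv n^{1/3}+D$.
Write $\mh=g+h$, where $g$ rounds each entry down to a multiple of $n^{-1/3}$.
Along the ordering, $g$ is a step function with at most $Ln^{1/3}$ steps.
For each $z$, the set $\{i\mid h_i>z\}$ is a union of at most $Ln^{1/3}$ intervals.
The vectors $g$ and these sets therefore range over families of size $e^{L\Lambda}$ that depend only on $X$.
By a Gaussian union bound, with overwhelming probability,
\begin{align*}
\eps\cdot(g-\mu)&\lesssim\sqrt\Lambda\,\norm{g-\mu}\le\sqrt\Lambda\,(\norm{\mh-\mu}+n^{1/6}),\\
\eps\cdot h&=\int_0^{n^{-1/3}}\sum_i\eps_i\ind{h_i>z}\,dz\lesssim n^{-1/3}\sqrt{n\Lambda}\le\Lambda .
\end{align*}
Optimality gives $\norm{Y-\mh}\le\norm{Y-\mu}$, that is, $\norm{\mh-\mu}^2\le2\eps\cdot(\mh-\mu)$.
It follows that $\norm{\mh-\mu}^2\lesssim\Lambda$.

\paragraph{Bounding the Direction.}
We may assume $D\le n$ and $\ah\ne\as$.
Consider the functions $\phi(x)=(w\cdot x)\ind{\alpha\cdot x\in J}$, where $w$ is a $2s$-sparse unit vector, $\alpha\in\mathcal S$, and $J$ is an upper half-line or $\R$.
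They have variance at most one.
For $z\ge C\sqrt n$, symmetrization \cite[Section 2.3]{VW96} gives
\begin{align*}
\P\Big[\sup_\phi\Big|\sum_i(\phi(X_i)-\E\phi)\Big|>z\Big]\le4\,\P\Big[\sup_\phi\Big|\sum_i\pm\phi(X_i)\Big|>z/4\Big],
\end{align*}
with independent random signs on the right.
Given $X$, the indicators take at most $e^{LD}$ patterns.
At the cost of a factor two, $w$ can be restricted to a net of size $e^{CD}$.
By Hoeffding's inequality and eq.\eqref{eq:op}, the supremum is at most $L\sqrt{nD}$ with overwhelming probability.
Integrating over level sets, for all nondecreasing $f:\R\to[-H,H]$ we get
\begin{align}\label{eq:corr}
\Big|\frac1n\sum_i(w\cdot X_i)f(\alpha\cdot X_i)-(w\cdot\alpha)\,\E[\xi f(\xi)]\Big|\lesssim\sqrt{D/n},\qquad\xi\sim N(0,1).
\end{align}
Take $w=(\as-\ah)/\norm{\as-\ah}$, so that $w\cdot\as=-w\cdot\ah=\norm{\as-\ah}/2$.
We have $\E[\xi f(\xi)]\ge0$ for the fitted link.
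By Assumption \ref{asm:slope}, $\E[\xi f(\xi)]\ge c$ when $f$ is $\psi$ clipped to $[-H,H]$.
Subtracting the two instances of eq.\eqref{eq:corr} gives
\begin{align*}
c\norm{\as-\ah}\le\tfrac1n(Xw)\cdot(\mu-\mh)+L\sqrt{D/n}\lesssim\sqrt{\Lambda/n},
\end{align*}
where the last step uses eq.\eqref{eq:op} and the first part.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We derive four intermediate lemmas before the final proof.
The first is classical \cite{BBBB72}.

\begin{lemma}[Level sets]\label{lem:levels}
Let $m_y(T)\equiv\max_{t\in[-\infty,\infty]}\sum_i(Y_i-y)\ind{T_i>t}$.
Then
\begin{align*}
G(T)=2\int_\R(m_y(T)-m_y(U))\,dy ,
\end{align*}
and the integrand vanishes outside $[\min_iY_i,\max_iY_i]$.
\end{lemma}
\begin{proof}
Let $y_0=\min_iY_i$.
For $z\ge y_0$ we have $(Y_i-z)^2=(Y_i-y_0)^2-2\int_{y_0}^\infty(Y_i-y)\ind{z>y}\,dy$.
The sets $\{i\mid f(T_i)>y\}$ are upper sets of $T$.
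Hence $Q(T)\ge\sum_i(Y_i-y_0)^2-2\int_{y_0}^\infty m_y(T)\,dy$.
The maximizing upper sets shrink as $y$ grows, so up to a null set of levels they come from one nondecreasing $f$.
Thus equality holds.
Outside the stated range, the full set or the empty set is optimal for every $T$.
\end{proof}

If $D\ge n^{1/3}$, Theorem \ref{thm:upper} follows from Theorem \ref{thm:coarse}.
From now on, $D\le n^{1/3}$.
By Theorem \ref{thm:coarse}, there is a constant $A\ge1$ such that, with overwhelming probability, every $\ah$ forms an acute angle with $\as$ whose tangent $\dl$ satisfies
\begin{align*}
\dl\le\bar\delta\equiv n^{-1/3}B^A .
\end{align*}
Note that $\dl/2\le\norm{\ah-\as}\le\dl$.

Relabel the samples so that $U_1<\dots<U_n$.
We call $U$ \emph{regular} if $\norm{U}_\infty\le B$, and every interval of Gaussian measure $p$ contains between $np/2-B^2$ and $2np+B^2$ of the $U_i$.
By Chernoff's bound on a grid of intervals, $U$ is regular with overwhelming probability.

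Fix a regular $U$ and $\delta\in[0,\bar\delta]$.
Define
\begin{align*}
v\equiv1+n^{2/3}\delta,\qquad N\equiv\lceil n^{2/3}B^{A+2}\rceil,\qquad P_j\equiv\{i\mid|U_i-U_j|\le2\delta B\},\qquad P_0\equiv\emptyset .
\end{align*}
Let $K$ be the largest number of the $U_i$ in a closed interval of length $4\delta B$.
Then $|P_j|\le K<N$ and $K\lesssim1+n\delta$.

Split $\{1,\dots,n\}$ into consecutive blocks of size $N$, the last one having size in $[N,2N)$.
For a block $b$, let $\bar b$ be the union of the blocks at distance at most three from $b$.
We call $b$ \emph{outer} if $\bar b$ contains $1$ or $n$.
Let $\ell_b=1$ if $b$ is outer, and otherwise let $\ell_b$ be the diameter of $\{U_i\mid i\in\bar b\}$.
Finally, let $K_b\equiv\max_{j\in\bar b}|P_j|$.

\begin{lemma}[Blocks]\label{lem:blocks}
We have $\sum_bK_b\ell_b^2\lesssim v$.
\end{lemma}
\begin{proof}
Let $J$ be the convex hull of $\{U_i\mid i\in\bar b\}$, extended outward to a half-line if $b$ is outer.
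It contains at most $8N$ samples, so its Gaussian measure is at most $Ln^{-1/3}$.
For $j\in\bar b$, the set $J$ contains an interval of length $\ell_b/(2B^2)\le1/B$ with endpoint $U_j$.
Within distance $1/B$ of $U_j$, the density $\varphi$ varies by a constant factor.
Therefore $\ell_b\varphi(U_j)\lesssim n^{-1/3}$ and $|P_j|\lesssim1+n\delta\varphi(U_j)$.
This gives $K_b\ell_b\lesssim v$.
The lemma follows since $\sum_b\ell_b\lesssim1$.
\end{proof}

The next lemma treats one fixed tilt.

\begin{lemma}[One tilt]\label{lem:one}
Fix a regular $U$ and $\delta\in[0,\bar\delta]$.
Let $Z\sim N(0,I_n)$ be independent of $\eps$.
With overwhelming probability over $(\eps,Z)$,
\begin{align*}
-L(n\delta^2+\sqrt v)\le G(U+\delta Z)\le-cn\delta^2+L\sqrt v .
\end{align*}
\end{lemma}
\begin{proof}
Let $T=U+\delta Z$, whose entries are almost surely distinct.
For $0\le j\le n$, let $A_j$ be the set of indices of the $n-j$ largest entries of $T$.
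Define
\begin{align*}
S_y(j)\equiv\sum_{i>j}(Y_i-y),\qquad E_j\equiv\sum_{i\in A_j}Y_i-\sum_{i>j}Y_i,\qquad\Gamma_j\equiv\sum_{i>j}\mu_i-\sum_{i\in A_j}\mu_i .
\end{align*}
By Lemma \ref{lem:levels},
\begin{align*}
G(T)=2\int\Delta_y\,dy,\qquad\Delta_y\equiv\max_j(S_y(j)+E_j)-\max_jS_y(j).
\end{align*}

\paragraph{Localizing the Maxima.}
Let $R_j$ be the symmetric difference of $A_j$ and $\{j+1,\dots,n\}$.
Exactly half of its elements exceed $j$, so
\begin{align}\label{eq:gamma}
\Gamma_j=\sum_{i\in R_j}|\mu_i-\mu_j|\ge0 .
\end{align}
Suppose that $\norm Z_\infty\le B$.
If $i\le j<i'$ both lie in $R_j$, then $T_i>T_{i'}$ and thus $U_{i'}-U_i\le2\delta B$.
Hence $R_j\subseteq P_j$.
It follows that $\Gamma_j\le2\lambda\delta B|P_j|$, and that $E_j$ is determined by $(\eps_i,Z_i)_{i\in P_j}$.
Also, given $Z$, the variable $E_j+\Gamma_j$ has law $N(0,|R_j|)$.

Let $\Good$ be the set of $(\eps,Z)$ for which $T$ has distinct entries, $\norm Z_\infty\le B$, $|E_j+\Gamma_j|\le B\sqrt{|P_j|}$ for all $j$, and
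\begin{align}\label{eq:sums}
\Big|\sum_{i\in J}\eps_i\Big|\le B\sqrt{|J|}\quad\text{for every interval $J$ of indices.}
\end{align}
The set $\Good$ has overwhelming probability.
Define
\begin{align*}
L_0\equiv B(1+2\lambda\bar\delta\sqrt N),\qquad x\equiv L_0\sqrt K,\qquad r\equiv4L_0/\sqrt N\lesssim n^{-1/3}.
\end{align*}
On $\Good$ we have $\max(|E_j|,\Gamma_j)\le L_0\sqrt{|P_j|}\le x$.
We call $j$ \emph{nearly optimal for $y$} if $S_y(j)\ge\max S_y-2x$.
On $\Good$, all maximizers of $S_y$, $S_y+E$ and $S_y-\Gamma$ are nearly optimal.

Put $\mu_i=-\infty$ for $i\le0$ and $\mu_i=+\infty$ for $i>n$.
Under eq.\eqref{eq:sums}, every nearly optimal $j$ lies in the interval
\begin{align}\label{eq:window}
W_y\equiv\{0\le j\le n\mid\mu_{j-N}-r\le y\le\mu_{j+N}+r\}.
\end{align}
Indeed, if $\mu_{j-N}>y+r$, then $S_y(j-N)-S_y(j)>rN-B\sqrt N>2x$.
The other side is symmetric.
Note that $W_y$ does not depend on $(\eps,Z)$.

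Let $I_0$ be the middle third of $I$, and call the levels $y\in\psi(I_0)$ \emph{central}.
Let $r'\equiv C(r+N/n)\lesssim n^{-1/3}$.
If $C$ is large enough, then for $y=\psi(u)$ with $u\in I_0$,
\begin{align}\label{eq:central}
\text{every integer $i$ within $2N$ of $W_y$ satisfies $1\le i\le n$ and $|U_i-u|\le r'$.}
\end{align}
To see this, note that $[u+r'/2,u+r']$ contains more than $3N$ samples, all with $\mu_i>y+r$.
If $p$ is the first of them, then $j\in W_y$ forces $j-N<p$, and so $j+2N<p+3N$.
The other side is again symmetric.

\paragraph{Bounding the Fluctuation.}
On $\Good$, both maxima in $\Delta_y$ can be restricted to $W_y$.
Thus $\Delta_y$ is determined by the pairs $(\eps_i,Z_i)$ with $i$ within $N$ of $W_y$.
Moreover $|\Delta_y|\le\max_{j\in W_y}|E_j|$, and $\Delta_y=0$ for $|y|>H$.

A block $b=\{p,\dots,q\}$ can therefore affect $\Delta_y$ only if $\mu_{p-2N}-r\le y\le\mu_{q+2N}+r$.
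We split these levels into two kinds.
If $\mu_{p-2N}+r<y<\mu_{q+2N}-r$, then $W_y\subseteq(p-3N,q+3N)$, and so $|\Delta_y|\le L_0\sqrt{K_b}$.
The levels of this kind in $[-H,H]$ have measure at most $L\ell_b$.
The remaining levels have measure at most $4r$, and they satisfy $|\Delta_y|\le x$.

Write $\omega=(\eps,Z)$, and let $\omega_b$ be its restriction to the block $b$.
Viewing $G$ as a function of $\omega$, we have shown that for all $\omega,\omega'\in\Good$,
\begin{align*}
|G(\omega)-G(\omega')|\le\sum_bc_b\ind{\omega_b\ne\omega'_b},\qquad c_b\lesssim\ell_b\sqrt{K_b}+r\sqrt K .
\end{align*}
There are at most $n^{1/3}$ blocks, so Lemma \ref{lem:blocks} gives $\sum_bc_b^2\lesssim v+n^{-1/3}K\lesssim v$.
As in \cite{Combes15}, extend $G$ from $\Good$ by
\begin{align*}
\widetilde G(\omega)\equiv\inf_{\omega'\in\Good}\Big(G(\omega')+\sum_bc_b\ind{\omega_b\ne\omega_b'}\Big).
\end{align*}
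This function has bounded differences $c_b$ in the independent variables $\omega_b$.
McDiarmid's inequality \cite{McDiarmid89} states that $\P[|\widetilde G-\E\widetilde G|>z]\le2\exp(-2z^2/\sum_bc_b^2)$.
The functions $G$ and $\widetilde G$ agree on $\Good$ and have polynomially bounded second moments, so $|\E G-\E\widetilde G|\le1$.
Hence $|G-\E G|\lesssim\sqrt v$ with overwhelming probability.

\paragraph{Bounding the Expectation.}
Given $Z$, the processes $(\sum_{i\in A_j}\eps_i)_j$ and $(\sum_{i>j}\eps_i)_j$ have the same law.
Therefore
\begin{align*}
\E G=2\,\E\int\Delta'_y\,dy,\qquad\Delta'_y\equiv\max_j(S_y(j)-\Gamma_j)-\max_jS_y(j).
\end{align*}
If $j'$ maximizes $S_y-\Gamma$, then
\begin{align}\label{eq:sandwich}
-\max_j\Gamma_j\le\Delta'_y\le-\Gamma_{j'}\le0 .
\end{align}
Also, $\Delta_y'=0$ for $|y|>\max_{1\le i\le n}|\mu_i|+\norm\eps_\infty$.
On $\Good$ we have $\Gamma_j\le2\lambda\delta BK$, and the complement of $\Good$ contributes $o(1)$.
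Thus $\E G\ge-L(n\delta^2+1)$.

It remains to show that $\E G\le1-cn\delta^2$.
For $\delta\le n^{-1/2}$, this follows from $\E G\le0$.
Let $\delta>n^{-1/2}$, and let $U_j$ be within $r'$ of $I_0$.
With overwhelming probability, for all such $j$, each of the sets
\begin{align*}
\{i\mid U_i-U_j\in[\delta,2\delta],\ Z_i<-2\},\qquad\{i\mid U_j-U_i\in[\delta,2\delta],\ Z_i>2\}
\end{align*}
has at least $cn\delta$ elements.
We have $T_i<U_j$ on the first set and $T_i>U_j$ on the second.
So either the first set is disjoint from $A_j$, or the second is contained in $A_j$.
In both cases one of them lies in $R_j$.
By eq.\eqref{eq:gamma} and Assumption \ref{asm:slope}, $\Gamma_j\ge cn\delta^2$.
By eq.\eqref{eq:central} and eq.\eqref{eq:sandwich}, with overwhelming probability $\Delta'_y\le-cn\delta^2$ for all central $y$.
These levels have constant measure, and $\Delta'_y\le0$ always.
Hence $\E G\le-cn\delta^2$.
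\end{proof}

We now pass from one tilt to the tilt chosen by least squares.

\begin{lemma}[All tilts]\label{lem:all}
With overwhelming probability, every least squares estimator satisfies
\begin{align*}
G(X\ah)\le-cn\dl^{\,2}+L\Big(\sqrt{Dn^{2/3}\dl}+D\Big).
\end{align*}
\end{lemma}
\begin{proof}
The case $\dl=0$ is trivial.
Otherwise, $\ah$ is a positive multiple of $\as+\dl\,\widehat e$, where $\widehat e$ is a $2s$-sparse unit vector orthogonal to $\as$.
For each support of size $\min(2s,d)$, take an $n^{-6}$-net of the unit vectors with that support that are orthogonal to $\as$.
Let $\Net$ be the union of these nets, and let $\kappa\equiv\lceil\log|\Net|+B^2\rceil\lesssim D$.
Let $\delta$ range over the multiples of $n^{-6}$ in $[0,\bar\delta]$.
For $e\in\Net$, the vector $Z=Xe$ is standard Gaussian and independent of $(U,\eps)$.
Let $\bar Z$ be $Z$ with its entries clipped to $[-B,B]$.

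\paragraph{Concentration for Links With Small Increments.}
Fix a regular $U$.
For nondecreasing $f$, let $q_i(f)\equiv f(U_i+\delta B)-f(U_i-\delta B)$.
Let $\F$ be the set of nondecreasing $f:\R\to[-H,H]$ with $\sum_iq_i(f)^2\le L_1v$.
The factor $L_1$ is determined by eq.\eqref{eq:increments} below, whose derivation does not use the present step.
Define
\begin{align*}
F(z)\equiv Q(U)-\inf_{f\in\F}\sum_i(Y_i-f(U_i+\delta z_i))^2\le G(U+\delta z),\qquad z\in[-B,B]^n .
\end{align*}
Let $M$ be the upper bound in Lemma \ref{lem:one}, and let $\mathcal Z\equiv\{z\mid F(z)\le M\}$.
By that lemma and Markov's inequality, with overwhelming probability over $\eps$ we have $\P[\bar Z\in\mathcal Z\mid U,\eps]\ge1/2$ for all $\delta$ in the grid.
This event does not involve $e$.
Fix such an $\eps$, with $\norm\eps_\infty\le B$.

Talagrand's convex distance inequality \cite{Talagrand95} states the following for a product measure and a set $\mathcal Z$ of measure at least $1/2$.
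Outside a set of measure $2e^{-\kappa}$, every $z$ satisfies
\begin{align*}
\inf_{z'\in\mathcal Z}\sum_iq_i\ind{z_i\ne z_i'}\le2\sqrt\kappa\,\norm q\quad\text{for all }q\in[0,\infty)^n .
\end{align*}
Changing $z_i$ changes the loss of $f$ by at most $4Hq_i(f)$.
Applying the inequality to each $f\in\F$, we get
\begin{align}\label{eq:F}
F(\bar Z)\le M+8H\sqrt{\kappa L_1v}\le-cn\delta^2+L\sqrt{Dv}
\end{align}
except with conditional probability $2e^{-\kappa}$.
By the choice of $\kappa$, eq.\eqref{eq:F} holds for all $(\delta,e)$ with overwhelming probability.

\paragraph{Rounding the Estimator.}
For given $(\delta,e)$, let $T=U+\delta Z$ and $\bar T=U+\delta\bar Z$.
Call a sample \emph{exceptional} if $|Z_i|>B$, or if $T_i$ is within $n^{-4}$ of the score of an earlier sample in the original labeling.
In that labeling the $T_i$ are independent with density at most one.
The probability of more than $2\kappa$ exceptional samples is thus at most
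\begin{align*}
(2ne^{-B^2/2})^\kappa+(2n^{-2})^\kappa\le2e^{-\kappa}.
\end{align*}
With overwhelming probability, there are at most $2\kappa$ of them for every $(\delta,e)$.

Round $(\dl,\widehat e)$ to a pair $(\delta,e)$, using the net of a support that contains that of $\widehat e$.
By eq.\eqref{eq:op}, the scores move by at most $Cn^{-11/2}$.
So the nonexceptional samples have the same order under $X\ah$ and under $\bar T$.
Hence there is a nondecreasing $f:\R\to[-H,H]$ with $f(\bar T_i)=\mh_i$ for all these samples.
Each exceptional sample changes a sum of squares by at most $4H^2$.
Using Theorem \ref{thm:coarse} and $D\le n^{1/3}$, we obtain
\begin{align}\label{eq:round}
\sum_i(Y_i-f(\bar T_i))^2\le Q(X\ah)+LD,\qquad\sum_i(f(\bar T_i)-\mu_i)^2\lesssim n^{1/3}.
\end{align}

\paragraph{The Rounded Link Has Small Increments.}
Let $\eta_b\equiv\min_{i\in b}|f(\bar T_i)-\mu_i|$.
By eq.\eqref{eq:round}, $\sum_b\eta_b^2\lesssim n^{1/3}/N\le n^{-1/3}$.
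Let $J_b$ be the increment of $f$ from $\min_{i\in b}U_i-\delta B$ to $\max_{i\in b}U_i+\delta B$.
Since $K<N$, the values $U_i$ in any block span more than $4\delta B$.
Thus the scores $\bar T_i$ of the blocks $b-2$ and $b+2$ lie on opposite sides of this range.
If $b$ is not outer, it follows that $J_b\le\lambda\ell_b+\eta_{b-2}+\eta_{b+2}$.
If $b$ is outer, then $J_b\le2H\ell_b$.

Each real number lies in at most $K_b$ of the intervals $[U_i-\delta B,U_i+\delta B]$ with $i\in b$.
Hence $\sum_{i\in b}q_i(f)\le K_bJ_b$, while each term is at most $J_b$.
By Lemma \ref{lem:blocks},
\begin{align}\label{eq:increments}
\sum_iq_i(f)^2\le\sum_bK_bJ_b^2\lesssim\sum_bK_b\ell_b^2+K\sum_b\eta_b^2\lesssim v .
\end{align}
We take $L_1$ to be the factor in this bound, so that $f\in\F$.
By eq.\eqref{eq:round}, $G(X\ah)\le F(\bar Z)+LD$.
The lemma follows from eq.\eqref{eq:F} and $|\delta-\dl|\le n^{-6}$.
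\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\as\in\mathcal S$, we have $G(X\ah)\ge0$.
By Lemma \ref{lem:all}, either $n\dl^{\,2}\lesssim\sqrt{Dn^{2/3}\dl}$ or $n\dl^{\,2}\lesssim D$.
The first case gives $\dl\lesssim\rho$, and the second gives $\dl\lesssim\sqrt{D/n}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We need two more lemmas.
The first finds a direction in the space of scores along which the gain rises quickly.

\begin{lemma}[Direction of ascent]\label{lem:ascent}
There is a factor $L_2$ with the following property.
For $n^{-1/2}\le\delta\le n^{-1/3}$, there is a unit vector $a\in\R^n$, which is a function of $(U,\eps)$, such that for $Z\sim N(0,I_n)$ independent of $(U,\eps)$, with probability $1-o(1)$,
\begin{align*}
G(U+\delta(Z+\tau a))\ge G(U+\delta Z)+\tau\sqrt{n^{2/3}\delta}/L_2\quad\text{for all }\tau\in[1/B,n^{1/5}].
\end{align*}
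\end{lemma}
\begin{proof}
We use the notation from the proof of Lemma \ref{lem:one}.
Let $\A$ be the set of indices within $K$ of some $j$ that is nearly optimal for some central level.
Define
\begin{align*}
\widetilde a_i\equiv{\rm sign}(\eps_i)\,\ind{i\in\A,\ |\eps_i|\ge1},\qquad a\equiv\widetilde a/\norm{\widetilde a},
\end{align*}
with an arbitrary fixed $a$ if $\widetilde a=0$.
These quantities do not depend on $Z$.

\paragraph{Bounding the Size of $\A$.}
Let $U$ be regular, and suppose that eq.\eqref{eq:sums} holds.
Let $i\in\A$, with central level $y$.
By eq.\eqref{eq:central}, $|\mu_l-y|\le\gamma\equiv\lambda r'$ for all $l$ within $N$ of $i$.
Hence $S_y(i)\ge\max S_y-x'$, where
\begin{align*}
x'\equiv2x+B\sqrt K+\gamma K\lesssim\sqrt{n\delta}.
\end{align*}
Comparing $S_y(i)$ with $S_y(i\pm m)$, we get for all $1\le m\le N$,
\begin{align}\label{eq:ballot}
-\sum_{l=i+1}^{i+m}\eps_l\le x'+\gamma m,\qquad\sum_{l=i-m+1}^{i}\eps_l\le x'+\gamma m .
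\end{align}
These two events are independent and do not involve $y$.

Embed either walk in a Brownian motion $\beta$.
With overwhelming probability, $\beta$ oscillates by at most $B$ on each unit interval of $[0,N]$.
For $z=x'+B$, the reflection formula with drift gives
\begin{align*}
\P\Big[\max_{t\le N}(\beta_t-\gamma t)\le z\Big]
=\Phi\Big(\frac{\gamma N+z}{\sqrt N}\Big)-e^{-2\gamma z}\,\Phi\Big(\frac{\gamma N-z}{\sqrt N}\Big)
\le\frac z{\sqrt N}+2\gamma z\lesssim n^{-1/3}\sqrt{n\delta}.
\end{align*}
So each $i$ satisfies eq.\eqref{eq:ballot} with probability at most $Ln^{1/3}\delta$.
By Markov's inequality, with probability $1-o(1)$,
\begin{align}\label{eq:size}
\norm{\widetilde a}^2\le|\A|\lesssim n^{4/3}\delta .
\end{align}

\paragraph{Bounding the Gain.}
Let $T=U+\delta Z$.
Assume that $U$ is regular, that $(\eps,Z)\in\Good$, and that eq.\eqref{eq:size} holds.
By Chernoff's bound we may also assume that
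\begin{align}\label{eq:count}
|\{i\mid T_i\in J,\ \eps_i\ge1\}|\ge cn|J|\quad\text{for all intervals $J\subseteq I$ of length $|J|\ge n^{-0.99}$.}
\end{align}
For a level $y$, let $j$ maximize $S_y+E$.
Let $t_y$ be the $j$-th smallest entry of $T$, with $t_y=-\infty$ if $j=0$.
Then $m_y(T)=\sum_i(Y_i-y)\ind{T_i>t_y}$.
For $j\ge1$ we have $|t_y-U_j|\le\delta B$.
Any $i$ with $|T_i-t_y|\le\delta$ thus has $|U_i-U_j|\le4\delta B$, and so $|i-j|\le K$.
We draw two conclusions for such $i$.
\begin{itemize}
\item[(i)] If $y$ is central, then $i\in\A$.
\item[(ii)] For any $y$, if $i\in\A$ then $|\mu_i-y|\le1/2$.
Indeed, $U_i\in I$ by eq.\eqref{eq:central}, so regularity gives $\mu_{i+2N}-\mu_{i-2N}=o(1)$.
Moreover, $\mu_{i-2N}-r\le y\le\mu_{i+2N}+r$ by eq.\eqref{eq:window}.
\end{itemize}
For central $y$, the threshold $t_y$ is within $o(1)$ of $I_0$.
By (i) and eq.\eqref{eq:count}, $\norm{\widetilde a}^2\ge cn\delta\ge c\sqrt n$.

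The shifted scores are $T'=T+h\widetilde a$, where $h\equiv\delta\tau/\norm{\widetilde a}$.
The two bounds on $\norm{\widetilde a}$ give
\begin{align*}
n^{-0.99}\le h\le\delta,\qquad nh\ge\tau\sqrt{n^{2/3}\delta}/L .
\end{align*}
We bound $m_y(T')$ from below by keeping the threshold $t_y$.
A sample that crosses it upward has $\eps_i\ge1$, and one that crosses it downward has $\eps_i\le-1$.
By (ii), every crossing increases the sum by at least $1/2$.
Thus $m_y(T')\ge m_y(T)$ for every $y$.
If $y$ is central, then by (i) all samples with $T_i\in(t_y-h,t_y]$ and $\eps_i\ge1$ cross.
By eq.\eqref{eq:count}, $m_y(T')\ge m_y(T)+cnh$ for these levels.
Lemma \ref{lem:levels} completes the proof.
\end{proof}

The second lemma realizes such a gain with a direction in $\mathcal S$.

\begin{lemma}[Overfitting direction]\label{lem:gain}
Let $D\le n^{1/3}$, and let either $s=d$ or $\norm\as_0\le s/2$.
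With probability $1-o(1)$, we have $\max_{\alpha\in\mathcal S}G(X\alpha)\ge n\rho^2/L$.
\end{lemma}
\begin{proof}
If $s=d$, rotate the coordinates so that $\as$ is a coordinate vector.
Thus in both cases $s_0\equiv\norm\as_0\le s/2$.
We distinguish whether $D$ exceeds a factor $L_3\ge B$, which is chosen in the first case.

\paragraph{The Case $D\ge L_3$.}
Let $\delta=\rho/L_4$, with $L_4$ chosen below, and take $a$ from Lemma \ref{lem:ascent}.
Let $V$ consist of the $d-s_0$ columns of $X$ outside the support of $\as$.
Given $(U,\eps)$, the vector $g\equiv V^\top a$ is standard Gaussian and independent of $V_\perp\equiv(I_n-aa^\top)V$.
Let $e$ be the normalized restriction of $g$ to its $s-s_0$ largest entries in absolute value.
Let $\xi$ be an independent standard Gaussian variable, and define
\begin{align*}
Z\equiv V_\perp e+\xi a,\qquad\tau\equiv g\cdot e-\xi .
\end{align*}
Given $(U,\eps,g)$, the vector $Z$ is standard Gaussian.
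Furthermore, $Ve=Z+\tau a$.

The quantity $g\cdot e$ is a $1$-Lipschitz function of $g$.
Its mean is the Gaussian width of the $(s-s_0)$-sparse unit vectors in $\R^{d-s_0}$, which is of order $\sqrt D$ (see \cite{PVY17}).
Hence $c\sqrt D\le\tau\le n^{1/5}$ with probability $1-o(1)$.

Pad $e$ with zeros, and let $\alpha\in\mathcal S$ be the normalization of $\as+\delta e$.
Its scores are proportional to $U+\delta(Z+\tau a)$.
By Lemmas \ref{lem:one} and \ref{lem:ascent}, with probability $1-o(1)$,
\begin{align*}
G(X\alpha)&\ge\frac{c\sqrt{Dn^{2/3}\delta}}{L_2}-L\sqrt{n^{2/3}\delta}-Ln\delta^2\\
&=\frac{n\rho^2}{\sqrt{L_4}}\left(\frac c{L_2}-\frac L{\sqrt D}-\frac L{L_4^{3/2}}\right),
\end{align*}
where the second step uses $\sqrt{Dn^{2/3}\rho}=n\rho^2$.
Here $L$ and $L_2$ do not depend on $L_3$ or $L_4$.
We choose $L_3$ and $L_4$ so that the last factor is at least $c/(2L_2)$.

\paragraph{The Case $D<L_3$.}
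It suffices to find a gain of $n^{1/9}/L$.
Let $e$ be a coordinate vector outside the support of $\as$, and let
\begin{align*}
T^\theta\equiv X(\as\cos\theta+e\sin\theta).
\end{align*}
All these directions belong to $\mathcal S$.
Let $Q^\theta$ be the loss $Q$ computed from the responses $Y^\theta\equiv\psi(T^\theta)+\eps$, so that $Q^0=Q$.
With $L_5$ chosen below, define
\begin{align*}
\zeta\equiv n^{-4/9}/L_5,\qquad\eta\equiv\sqrt{n^{2/3}\zeta}/(BL_2).
\end{align*}
Let $\mathcal E_\theta$ be the event that $Q^\theta(T^\theta)\le\min_{\theta'}Q^\theta(T^{\theta'})+\eta$.
By rotation invariance, its probability $p$ does not depend on $\theta$, $d$, $s$ or $\as$.
We need to show that $p\to0$.
Fix an integer $m$, and consider the angles $\zeta,2\zeta,\dots,m\zeta$.
We show that their events are nearly disjoint.

First, we compare the losses for different responses.
Let $\theta,\theta'$ be any of these angles, and put $T=T^{\theta'}$ and $z=Y^\theta-Y^0$.
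The value $Q^\theta(T)$ is the squared distance from $Y^\theta$ to a convex cone.
Let $\Pi$ be the projection onto that cone.
The squared distance is convex and its gradient $2({\rm id}-\Pi)$ is $2$-Lipschitz, so
\begin{align}\label{eq:smooth}
0\le Q^\theta(T)-Q^0(T)-2z\cdot Y^0+2z\cdot\Pi Y^0\le\norm z^2\lesssim n(m\zeta)^2 ,
\end{align}
where the last step holds with overwhelming probability.
Since $\Pi Y^0$ is nondecreasing in $T$ and bounded by $H$,
\begin{align*}
|z\cdot\Pi Y^0|\le3H\sup_t\Big|\sum_iz_i\ind{T_i>t}\Big| .
\end{align*}
Let $\xi,\xi'$ be standard Gaussian variables whose correlation is the cosine of an angle at most $m\zeta$.
Then
\begin{align*}
\big|\E[\psi(\xi)(\ind{\xi'>t}-\ind{\xi>t})]\big|
=\big|\E[(\psi(\xi)-\psi(t))(\ind{\xi'>t}-\ind{\xi>t})]\big|\le C(m\zeta)^2 .
\end{align*}
For the inequality, note that the integrand is at most $\lambda|\xi-\xi'|$ and vanishes unless $t$ lies between $\xi$ and $\xi'$.
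Given $\xi-\xi'$, this has probability at most $C|\xi-\xi'|$, because $\xi+\xi'$ is independent of $\xi-\xi'$.

Applying this bound to both terms of $z$, we see that $\sum_iz_i\ind{T_i>t}$ has mean at most $Cn(m\zeta)^2$ in absolute value.
By symmetrization and Doob's inequality, its largest deviation from the mean over $t$ has expectation at most $C\sqrt n\,m\zeta\le Cn(m\zeta)^2$.
By Markov's inequality and eq.\eqref{eq:smooth}, with probability $1-o(1)$, for all the angles considered,
\begin{align}\label{eq:compare}
\big|Q^\theta(T^{\theta'})-Q^0(T^{\theta'})-2(Y^\theta-Y^0)\cdot Y^0\big|\le Lm^2n\zeta^2\le\eta/2 .
\end{align}
The last step holds for large $n$ if $L_5$ is a large enough power of $\log n$, which does not depend on $m$.

Second, we show that near ties are unlikely.
For two distinct angles $\theta,\theta'$, let $\chi\equiv Q^\theta(T^\theta)-Q^\theta(T^{\theta'})$.
It has the law of $G(U+\delta Z)$ with $\delta=\tan|\theta-\theta'|\in[\zeta,2m\zeta]$.
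Condition on $(U,\eps)$ and on the component of $Z$ orthogonal to the vector $a$ of Lemma \ref{lem:ascent}.
Consider the values of $a\cdot Z$ in $[-B,B]$ for which the event of that lemma holds and $|G(U+\delta Z)|\le3\eta$.
Any two of them differ by at most $6/B$, since otherwise their gains would differ by more than $6\eta$.
As $a\cdot Z$ is standard Gaussian, $\P[|\chi|\le3\eta]\le6/B+o(1)=o(1)$.

Finally, suppose that $\mathcal E_\theta$, $\mathcal E_{\theta'}$ and eq.\eqref{eq:compare} all hold.
The first event gives $\chi\le\eta$.
The second gives $Q^{\theta'}(T^\theta)-Q^{\theta'}(T^{\theta'})\ge-\eta$.
By four applications of eq.\eqref{eq:compare}, this difference is within $2\eta$ of $\chi$.
Thus $|\chi|\le3\eta$, and so $\P[\mathcal E_\theta\cap\mathcal E_{\theta'}]=o(1)$.
Bonferroni's inequality gives $mp\le1+o(1)$.
Since $m$ is arbitrary, $p\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
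By Lemmas \ref{lem:all} and \ref{lem:gain}, with probability $1-o(1)$, every least squares estimator satisfies
\begin{align*}
\frac{n\rho^2}L\le G(X\ah)\le L\Big(\sqrt{Dn^{2/3}\dl}+D\Big)=Ln\rho^2\Big(\sqrt{\dl/\rho}+(D/n^{1/3})^{1/3}\Big).
\end{align*}
If $D\le n^{1/3}/\log^Cn$ with $C$ large enough, then $(D/n^{1/3})^{1/3}\le1/(2L^2)$.
Hence $\dl\ge\rho/(4L^4)$, which is the first statement.
Theorem \ref{thm:upper} gives $\dl\lesssim\rho$.
The same display then yields $G(X\ah)=\widetilde\Theta(n\rho^2)$, and $n\rho^2=D^{2/3}n^{1/9}$.
\end{proof}

\subsection{Proof of Claim \ref{clm:links}}

\begin{proof}
By continuity, the derivative is bounded below by a positive constant on some interval around the given point.
This is Assumption \ref{asm:slope}.
\end{proof}

\subsection{Proof of Claim \ref{clm:risk}}

\begin{proof}
The minimax rate is known (see \cite{PVY17}), and we recall the argument.
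For the upper bound, let $\widetilde\alpha$ maximize $\alpha\cdot X^\top Y$ over $\mathcal S$.
We have $\E[X^\top Y/n]=\nu\as$, where $\nu=\E[\xi\psi(\xi)]>0$.
By optimality,
\begin{align*}
\frac\nu2\norm{\widetilde\alpha-\as}\le\sup_{\norm w=1,\ \norm w_0\le2s}w\cdot(X^\top Y/n-\nu\as).
\end{align*}
The component of $X^\top Y/n$ along $\as$ has variance at most $C/n$.
Given $(U,Y)$, the orthogonal component is Gaussian with variance $\norm Y^2/n^2$ in each direction.
So the supremum has expectation at most $C\sqrt{D/n}$.

For the lower bound, take a $c$-separated set of at least $\max(2,e^{cD})$ unit vectors $w\in\R^{d-1}$ with $\norm w_0\le s-1$.
Such a set exists by the Varshamov--Gilbert bound.
The directions $(\sqrt{1-\delta^2},\delta w)$ belong to $\mathcal S$ and are $c\delta$-separated.
By Assumption \ref{asm:lip}, the Kullback--Leibler divergence between any two of the resulting samples is at most $2\lambda^2n\delta^2$.
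Let $\delta$ be a small multiple of $\sqrt{D/n}$.
The bound follows from Fano's inequality, or from the two-point method if $D$ is bounded.

We turn to eq.\eqref{eq:main}.
The upper bound follows from Theorem \ref{thm:upper}, since the error never exceeds two.
Note that $\rho/\sqrt{D/n}=(n^{1/3}/D)^{1/6}$.
If $D\le n^{1/3}/\log^Cn$, the lower bound follows from Theorem \ref{thm:lower} with $\as$ a coordinate vector.
Otherwise $\rho\lesssim\sqrt{D/n}$, and it follows from the minimax bound.
\end{proof}

\end{document}
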